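# The Optimal Causal Attack on Remote State Estimation of Stable Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observing a stable linear Gaussian system sends its innovations to a remote estimator. An attacker who knows the model rewrites them, subject to a bound $\epsilon$ on the Kullback–Leibler divergence rate. We determine the largest average mean-square error over all causal attacks, including nonlinear, randomized and time-varying ones, in all state and measurement dimensions. It is attained by a deterministic linear feedback obtained from one Riccati equation with a scalar parameter. For each $\epsilon>0$, its advantage over the linear recursions of Liu et al. (2020) is unbounded as the plant varies. A single likelihood ratio test enforces the same error level asymptotically on almost every sample path, and no detector with the same false alarm exponent enforces a smaller one. For an attacker who runs a steady-state Kalman filter on side information, a finite-dimensional convex program gives the exact value.

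## 1. INTRODUCTION

Cyber-physical systems often estimate the state of a plant from data that cross an unprotected network. Statistical tests on these data limit what an intruder can do. To assess such a system, one needs the largest error that an intruder can cause while passing the tests. An attack that is optimal within a prescribed family gives only a lower bound on this quantity.

Much of the work on innovation-based estimation prescribes such a family. Guo et al. (2017) showed that reversing the sign of the innovation is the worst memoryless linear attack that preserves its distribution. Guo et al. (2018) allowed a Kullback–Leibler (KL) divergence at each step, and Shang et al. (2022) corrected and solved the resulting linear problems. Guo et al. (2019) and Zhou et al. (2023) considered attackers with side information facing a $\chi^2$ detector.

Our starting point is Liu et al. (2020), who constrained the divergence rate of the entire received sequence. They optimized, for scalar systems, a linear combination of the previous forged innovation and the current true one. Liu et al. (2022) continued the study of such linear attacks for vector systems.

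The closest results for unrestricted attacks are those of Bai and Gupta (2014) and Bai et al. (2017a), who gave bounds and matching attacks for a scalar plant with one sensor. We use their notion of stealthiness and claim no priority for the scalar optimal value. Attacks on the control input were studied by Bai et al. (2017b), Kung et al. (2017) and Fang and Zhu (2020). Zhou and Hu (2026) treated drift attacks in continuous time.

This paper removes both restrictions in the main theorem of Liu et al. (2020): the form of the attack and the dimension. The stability assumption is kept. The contributions are the following.

1. We give the exact maximal degradation, an explicit optimal attack, and a uniqueness statement (Theorem 1). The earlier linear recursions can fall short by an arbitrarily large factor (Corollary 2).
2. We give a detector that is asymptotically minimax against all causal attacks based on the intercepted innovations, without moment or ergodicity assumptions on the attack (Theorem 2).
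3. We give the exact maximal degradation when the attacker has linear Gaussian side information (Theorem 3).

Riccati equations are known to describe worst-case disturbances under a relative entropy constraint (Vladimirov et al., 1996; Petersen et al., 2000). There the constraint applies to the disturbance itself. Here the error is driven by the difference between the true and forged innovations, while only the law of the forged sequence is constrained. The causal coupling of the two sequences must therefore be optimized too. Lemma 3 is the new ingredient that does this.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $|e|_X^2=e^*Xe$. A matrix is stable if its spectral radius is below one. We write $z_0^k=(z_0,\dots,z_k)$. Sums without limits run over $0\le k<N$. Logarithms are natural.

## 2. PROBLEM FORMULATION

### 2.1 System Model

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
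with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, with $Q\succeq0$ and $R\succ0$, and the initial state are mutually independent.

The sensor runs the steady-state Kalman filter, with prediction error covariance $P$ and gain $K=PC^\top(CPC^\top+R)^{-1}$. We take $x_0\sim\mathcal N(\hat x_0,P)$. An invertible change of measurement coordinates affects neither estimates nor divergences, so we normalize $CPC^\top+R=I$. With $B=AK$, the sensor's prediction obeys
$$\hat x_{k+1}=A\hat x_k+Bz_k,\qquad z_k=y_k-C\hat x_k .$$
The innovations $z_k$ are i.i.d. $\mathcal N(0,I)$. The error $\tilde x_k=x_k-\hat x_k$ is independent of $z_0^{k-1}$.

**Assumption 1.** $A$ is stable and $B\ne0$.

This assumption is in force throughout. If $B=0$, no attack affects the prediction. Define
$$G(\omega)=(e^{i\omega}I-A)^{-1}B,\qquad \gamma=\max_\omega\|G(\omega)\|,\qquad \|G\|_2^2=\operatorname{tr}B^\top OB,$$
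where $O=I+A^\top OA$.

### 2.2 Attack Model

An *attack* replaces $z_k$ by $u_k$, an arbitrary measurable function of $z_0^k$ and of private randomness independent of the plant. The function may depend on $k$ and on the model. The remote prediction is $\check x_{k+1}=A\check x_k+Bu_k$ with $\check x_0=\hat x_0$. The gap $e_k=\hat x_k-\check x_k$, which the attacker can compute, satisfies
$$e_{k+1}=Ae_k+B(z_k-u_k),\qquad e_0=0. \tag{1}$$

For comparison, consider the family
$$u_k=Tu_{k-1}+Sz_k+\phi_k,\qquad u_{-1}=0, \tag{2}$$
where $\phi_k$ is independent, zero-mean, i.i.d. Gaussian noise. Liu et al. (2020) optimize over (2) with $\phi_k=0$ and $n=m=1$.

### 2.3 Stealthiness Metric

A detector is a sequence of possibly randomized tests, the $N$th of which uses $u_0^{N-1}$. Its false alarm, detection and miss probabilities are $p_N^F$, $p_N^D$ and $p_N^M=1-p_N^D$. Let $D_N=D(u_0^{N-1}\|z_0^{N-1})$ be the KL divergence between the laws of the two sequences.

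**Definition 1.** An attack is

- *strictly stealthy* if $D_N=0$ for all $N$;
- *$\epsilon$-stealthy* if $\limsup_N D_N/N\le\epsilon$;
- *operationally $\epsilon$-stealthy* if, for every $\bar p\in(0,1)$, every detector with $0<p_N^M<\bar p$ for all $N$ satisfies $\limsup_N-\frac1N\log p_N^F\le\epsilon$.

Liu et al. (2020) start from the third notion and optimize under the second. We treat both, because they differ for general attacks (Remark 2).

### 2.4 Performance Degradation Metric

Since $\tilde x_k$ has zero mean and is independent of $e_k$, the degradation ratio is
$$\eta=\limsup_{N\to\infty}\frac{\sum\mathbb E|x_k-\check x_k|^2}{N\operatorname{tr}P}=1+\frac{J}{\operatorname{tr}P},\qquad J=\limsup_{N\to\infty}\frac1N\sum\mathbb E|e_k|^2 .$$
We also use the realized error $\mathcal E_N=\frac1N\sum|x_k-\check x_k|^2$.

### 2.5 Problems of Interest

1. Maximize $\eta$ over all strictly stealthy attacks, and over all $\epsilon$-stealthy attacks.
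2. Find the smallest level of $\mathcal E_N$ that a detector with $p_N^F\le e^{-N\epsilon}$ can enforce asymptotically.

## 3. PRELIMINARY RESULTS

The Donsker–Varadhan inequality states that
$$\mathbb Ef(u_0^{N-1})\le D_N+\log\mathbb E\exp f(z_0^{N-1}) \tag{3}$$
whenever $f(u_0^{N-1})$ is nonnegative or integrable. The choice $f=\frac14\sum|u_k|^2$ gives
$$\sum\mathbb E|u_k|^2\le4D_N+2Nm\log2. \tag{4}$$

We also use the ergodic theorem in the following form. In a stable linear system driven by i.i.d. Gaussian noise, time averages of quadratic forms in the state and noise converge almost surely to their stationary means.

**Lemma 1 (Bounded real lemma; de Souza and Xie, 1992).** For every $\lambda>\gamma^2$ there is a unique symmetric $X$ such that
$$X=I+A^\top XA+\lambda F^\top\Theta F,\quad \Theta=I-\lambda^{-1}B^\top XB\succ0,\quad F=(\lambda\Theta)^{-1}B^\top XA, \tag{5}$$
and $A+BF$ is stable.

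Stability of $A$ gives $X\succeq O\succeq I$, hence $\Theta\preceq I$. Expanding the squares and using (5) shows that, for all real or complex vectors $e$ and $a$,
$$|Ae+Ba|_X^2-|e|_X^2+|e|^2=\lambda\big(|a|^2-|\Theta^{1/2}(a-Fe)|^2\big). \tag{6}$$

The next lemma is the usual change-of-measure step in the Chernoff–Stein lemma (Cover and Thomas, 2006).

**Lemma 2.** Let $\Lambda_N$ be the log-likelihood ratio of the attacked law of $u_0^{N-1}$ to the nominal law. Suppose that $\Lambda_N/N\to\epsilon$ in probability under the attack. Then, for every $\kappa>0$ and every detector,
$$p_N^D\le e^{N(\epsilon+\kappa)}p_N^F+o(1).$$
In particular, the attack is operationally $\epsilon$-stealthy.

*Proof.* Under the attack, an alarm together with $\Lambda_N\le N(\epsilon+\kappa)$ has probability at most $e^{N(\epsilon+\kappa)}p_N^F$. The event $\Lambda_N>N(\epsilon+\kappa)$ has vanishing probability. For the last claim, use $p_N^D>1-\bar p$ and let $\kappa\downarrow0$. ∎

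## 4. MAIN RESULTS

### 4.1 Strictly Stealthy Attack

This case is elementary. The optimizer is the sign reversal of Guo et al. (2017).

**Proposition 1.** The maximum of $J$ over strictly stealthy attacks is $4\|G\|_2^2$, attained by $u_k=-z_k$.

*Proof.* By (1), $e_k$ is the difference of $\sum_{j<k}A^{k-1-j}Bz_j$ and $\sum_{j<k}A^{k-1-j}Bu_j$. These vectors have the same law, and their mean squares tend to $\|G\|_2^2$. The triangle inequality in $L^2$ gives the bound, with equality for $u=-z$. ∎

### 4.2 $\epsilon$-stealthy Attack

For $\lambda>\gamma^2$, let $\mathcal A_\lambda$ be the attack
$$u_k=-\Theta^{-1}z_k-Fe_k. \tag{7}$$
Under $\mathcal A_\lambda$ we have $e_{k+1}=(A+BF)e_k+B(I+\Theta^{-1})z_k$. The covariance of $e_k$ therefore tends to the solution $\Xi=\Xi(\lambda)$ of
$$\Xi=(A+BF)\Xi(A+BF)^\top+B(I+\Theta^{-1})^2B^\top .$$
Define
$$d(\lambda)=\tfrac12\big(\operatorname{tr}\Theta^{-2}+\operatorname{tr}F\Xi F^\top-m\big)+\log\det\Theta,$$
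$$\psi(\lambda)=\operatorname{tr}(\Theta^{-1}-\Theta)-2\log\det\Theta\ \ge0 .$$

Given any received sequence $u$, the following filter recovers the innovations $r$ from which $\mathcal A_\lambda$ would have produced it:
$$r_k=-\Theta(u_k+Fs_k),\qquad s_{k+1}=As_k+B(r_k-u_k),\qquad s_0=0. \tag{8}$$
Under $\mathcal A_\lambda$ we have $r=z$ and $s=e$, and the law of $u_k$ given $u_0^{k-1}$ is $\mathcal N(-Fs_k,\Theta^{-2})$. Hence
$$L_N=\tfrac12\sum\big(|u_k|^2-|r_k|^2\big)+N\log\det\Theta \tag{9}$$
is the log-likelihood ratio of $\mathcal A_\lambda$ to the nominal law. Under $\mathcal A_\lambda$, it follows that $D_N/N=\mathbb EL_N/N\to d(\lambda)$, and that $L_N/N\to d(\lambda)$ almost surely.

The next identity shows that $L_N$ controls the damage of every other attack too. Put
$$\delta_k=r_k-z_k,\qquad \chi_k=s_k-e_k,\qquad g_k=Fe_k-\Theta F\chi_k,$$
$$H=\Theta^{-1/2}+\Theta^{1/2},\qquad \Gamma=\Theta^{-1/2}-\Theta^{1/2}.$$
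Then $H^2=4I+\Gamma^2$. The vectors $e_k$, $\chi_k$ and $g_k$ are *predictable*, that is, functions of $z_0^{k-1}$ and the private randomness.

**Lemma 3.** For all sequences $z$ and $u$, there are numbers $\sigma_k\ge\frac12|\Gamma\delta_k|^2$ such that, for every $N$,
$$\sum\big(|e_k|^2+|\chi_k|^2+\lambda\sigma_k\big)+|e_N|_X^2+|\chi_N|_X^2=\lambda\Big(2L_N+N\psi(\lambda)+Z_N+2\sum z_k^\top g_k\Big), \tag{10}$$
where $Z_N=\sum\big[z_k^\top(\Theta^{-1}-\Theta)z_k-\operatorname{tr}(\Theta^{-1}-\Theta)\big]$.

*Proof.* Fix $k$ and omit it from the notation. Set
$$a=z-u,\qquad p=\Theta^{1/2}(a-Fe),\qquad b=\Theta^{1/2}(\delta-F\chi),\qquad q=H\delta-b .$$
By (8), $p+b=\Theta^{1/2}(r-u-Fs)=Hr$, so $p=Hz+q$. Also $q=\Theta^{-1/2}\delta+\Theta^{1/2}F\chi$. Solving these two relations for $a$ and $\delta$ gives
$$a=\Theta^{-1/2}(Hz+q)+Fe,\qquad \delta=\Theta^{1/2}q-\Theta F\chi .$$
Thus $a+\delta=\Theta^{-1/2}Hz+Hq+g$. Since $u=z-a$ and $r=z+\delta$,
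$$|a|^2=|u|^2-|r|^2+2z^\top(a+\delta)+|\delta|^2 .$$
Subtract $|p|^2=|Hz+q|^2$. The terms $2z^\top Hq$ cancel, and $2\Theta^{-1/2}H-H^2=\Theta^{-1}-\Theta$. After adding $|\delta|^2-|b|^2$ to both sides, we obtain
$$(|a|^2-|p|^2)+(|\delta|^2-|b|^2)=|u|^2-|r|^2+z^\top(\Theta^{-1}-\Theta)z+2z^\top g-\sigma, \tag{11}$$
where $\sigma=|q|^2+|b|^2-2|\delta|^2$. As $q+b=H\delta$, the parallelogram law gives
$$\sigma=\tfrac12|q-b|^2+\tfrac12|\Gamma\delta|^2 .$$

Finally, $e_{k+1}=Ae_k+Ba_k$ and $\chi_{k+1}=A\chi_k+B\delta_k$, both starting from zero. Apply (6) to the two brackets on the left of (11), sum over $k$, and use (9). ∎

**Lemma 4.** For every attack, every $N$ and every $\lambda>\gamma^2$,
$$\sum\mathbb E\Big(|e_k|^2+|\chi_k|^2+\frac\lambda2|\Gamma\delta_k|^2\Big)\le\lambda\big(2D_N+N\psi(\lambda)\big). \tag{12}$$
Moreover,
$$\operatorname{tr}\Xi(\lambda)=\lambda\big(2d(\lambda)+\psi(\lambda)\big). \tag{13}$$

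*Proof.* We may assume $D_N<\infty$. By (4), every term in (10) is then integrable. We have $\mathbb EZ_N=0$, and $\mathbb Ez_k^\top g_k=0$ by predictability. Since $e^{L_N}$ has mean one under the nominal law, (3) gives $\mathbb EL_N\le D_N$. This proves (12).

Under $\mathcal A_\lambda$, the quantities $\delta_k$, $\chi_k$ and $\sigma_k$ vanish, and $\mathbb E|e_N|_X^2$ is bounded. Take expectations in (10), divide by $N$ and let $N\to\infty$ to get (13). ∎

**Lemma 5.** The function $d$ is a strictly decreasing bijection from $(\gamma^2,\infty)$ onto $(0,\infty)$.

The proof is in Appendix A. In particular, the equation $d(\lambda_\epsilon)=\epsilon$ has a unique solution, which can be found by bisection.

**Theorem 1.** Let Assumption 1 hold and let $\epsilon>0$.

(i) The maximum of $\eta$ over all $\epsilon$-stealthy attacks is $\eta^*=1+J^*(\epsilon)/\operatorname{tr}P$, where
$$\boxed{J^*(\epsilon)=\min_{\lambda>\gamma^2}\lambda\Big[2\epsilon+\operatorname{tr}(\Theta^{-1}-\Theta)-2\log\det\Theta\Big]=\operatorname{tr}\Xi(\lambda_\epsilon).}$$

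(ii) The maximum is attained by $\mathcal A_{\lambda_\epsilon}$, which is also operationally $\epsilon$-stealthy.

(iii) Let $e_k^*$ be the gap produced by $\mathcal A_{\lambda_\epsilon}$ from the same innovations. Every $\epsilon$-stealthy attack that attains $\eta^*$ satisfies
$$\liminf_{N\to\infty}\frac1N\sum\mathbb E|e_k-e_k^*|^2=0 .$$

*Proof.* By (12), every $\epsilon$-stealthy attack has $J\le\lambda(2\epsilon+\psi(\lambda))$ for all $\lambda>\gamma^2$. The attack $\mathcal A_{\lambda_\epsilon}$ has divergence rate $\epsilon$, and by (13) it meets this bound at $\lambda=\lambda_\epsilon$. Together with Lemma 2, this proves (i) and (ii).

For (iii), take $\lambda=\lambda_\epsilon$ and a subsequence along which $\frac1N\sum\mathbb E|e_k|^2\to J^*(\epsilon)$. By (12), the averages of $\mathbb E|\chi_k|^2$ and $\mathbb E|\Gamma\delta_k|^2$ tend to zero along it. By (7) and (8),
$$s_{k+1}-e^*_{k+1}=(A+BF)(s_k-e_k^*)+B(I+\Theta^{-1})\delta_k .$$
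If $\Gamma v=0$, then $\Theta v=v$, so $v^\top B^\top XBv=0$ and $Bv=0$. Hence $\ker\Gamma\subseteq\ker B(I+\Theta^{-1})$, and $|B(I+\Theta^{-1})\delta_k|\le c|\Gamma\delta_k|$ for some constant $c$.

Since $A+BF$ is stable, the average of $\mathbb E|s_k-e_k^*|^2$ tends to zero along the subsequence. The claim follows from $e_k-e_k^*=(s_k-e_k^*)-\chi_k$. ∎

**Remark 1.** As $\lambda\to\infty$ we have $X\to O$ (Appendix A), so $\lambda\psi(\lambda)\to4\|G\|_2^2$. By (12), sign reversal is therefore optimal among all attacks with zero divergence rate too.

In the scalar case, the theorem identifies the one term that (2) lacks.

**Corollary 1.** Let $n=m=1$ and $\epsilon>0$. Let $t$ be the unique number with the sign of $A$ such that $|A|<|t|<1$ and
$$\frac{(1-A^2)(t^2-A^2)}{A^2(1-t^2)}-\log\frac{t^2}{A^2}=2\epsilon. \tag{14}$$
With $u_{-1}=z_{-1}=0$, the optimal attack and its degradation are
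$$u_k=t\,u_{k-1}-\frac tA\,z_k+A\,z_{k-1},\qquad \eta^*=1+KC\,\frac{(A+t)^2}{1-t^2}.$$

*Proof.* Put $t=A+BF$ at $\lambda=\lambda_\epsilon$. By (5), $BF=A(1-\Theta)/\Theta$, so $t=A/\Theta$ with $0<\Theta<1$. Thus
$$u_k=-(t/A)z_k-Fe_k,\qquad e_{k+1}=te_k+B(1+t/A)z_k .$$
Eliminating $e_k$ gives the recursion. Further, $\Xi=K^2(A+t)^2/(1-t^2)$ and $K^2/P=KC$, which gives $\eta^*$.

Substituting into $d(\lambda)=\epsilon$ gives (14). The root is unique because the derivative of the left side with respect to $t^2$ is $\frac{(1-A^2)^2}{A^2(1-t^2)^2}-\frac1{t^2}>0$. ∎

**Corollary 2.** Let $\epsilon>0$ and $c_\epsilon=(1+2e^{2\epsilon}\sqrt{2+4\epsilon})^2$.

(i) In all dimensions, every $\epsilon$-stealthy attack of the form (2) has $J\le c_\epsilon\|G\|_2^2$, whereas $J^*(\epsilon)\ge2\epsilon\gamma^2$.

(ii) If $n=m=1$, no $\epsilon$-stealthy attack of the form (2) is optimal, and each one satisfies
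$$J^*(\epsilon)\ge\frac{2\epsilon}{c_\epsilon}\cdot\frac{1+|A|}{1-|A|}\,J .$$
For fixed $\epsilon$, this factor tends to infinity as $|A|\to1$.

*Proof.* (i) The lower bound follows from $\psi\ge0$. For the upper bound, let $\Omega=SS^\top+\operatorname{Cov}\phi_k$. Finite divergence requires $\Omega\succ0$, and then
$$2D_N=\sum(\operatorname{tr}\operatorname{Cov}u_k-m-\log\det\Omega).$$
The matrices $\operatorname{Cov}u_k$ increase with $k$. Stealthiness thus forces them to converge to some $U=TUT^\top+\Omega$ with
$$(\operatorname{tr}U-m-\log\det U)+(\log\det U-\log\det\Omega)\le2\epsilon .$$
Both brackets are nonnegative. The first, with $\log x\le x/2$, gives $\|U\|\le2+4\epsilon$. The second, with $\Omega\preceq U$, gives $\Omega\succeq e^{-2\epsilon}U$.

Let $\hat T=U^{-1/2}TU^{1/2}$. Then $\hat T\hat T^\top=I-U^{-1/2}\Omega U^{-1/2}\preceq(1-e^{-2\epsilon})I$, so $1-\|\hat T\|\ge e^{-2\epsilon}/2$. The stationary spectral density of $u$ therefore has norm at most
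$$\|U\|(1-\|\hat T\|)^{-2}\le4e^{4\epsilon}(2+4\epsilon).$$
Apply the triangle inequality to the responses of (1) to $z$ and to $u$.

(ii) Here $\gamma^2/\|G\|_2^2=(1+|A|)/(1-|A|)$, which gives the inequality. Suppose that (2) were optimal. Since $G(\omega)\ne0$, Theorem 1(iii) would force the two transfer functions from $z$ to $u$ to agree:
$$\frac{S\zeta}{\zeta-T}=\frac{A-t\zeta/A}{\zeta-t}.$$
The left side is constant or vanishes at $\zeta=0$. The right side does neither, because $0<|A|<|t|$. ∎

### 4.3 Optimal Detector

In this subsection, $L_N$ is computed from (8) and (9) with $\lambda=\lambda_\epsilon$. This takes one filter of order $n$ and no knowledge of the attack in use.

**Theorem 2.** Let Assumption 1 hold, let $\epsilon,\kappa>0$, and put $\mathcal E^*=\operatorname{tr}P+J^*(\epsilon)$.

(i) The detector that raises an alarm at time $N$ when $L_N>N\epsilon$ has $p_N^F\le e^{-N\epsilon}$. Under every attack of Section 2.2, almost surely, only finitely many $N$ have both $\mathcal E_N>\mathcal E^*+\kappa$ and no alarm.

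(ii) There is an attack with $\lim_N\mathcal E_N>\mathcal E^*-\kappa$ almost surely, against which every detector with $p_N^F\le e^{-N\epsilon}$ has $p_N^D\to0$.

(iii) Every operationally $\epsilon$-stealthy attack satisfies $\Pr(\mathcal E_N>\mathcal E^*+\kappa)\to0$. Under $\mathcal A_{\lambda_\epsilon}$, $\mathcal E_N\to\mathcal E^*$ almost surely.

The proof is in Appendix B.

**Remark 2.** Part (iii) concerns the realized error because the operational definition alone gives no bound in expectation. Add to $z_0$ a Cauchy multiple of a vector outside $\ker B$, and leave all later innovations intact. The log-likelihood ratio is a finite function of $u_0$ alone, so Lemma 2 shows that this attack is operationally $0$-stealthy. Yet $\mathbb E|e_1|^2=\infty$, and $D_N=\infty$ by (4).

### 4.4 Attack with Side Information

Now let $u_k$ be any $\mathcal F_k$-measurable vector, where the filtration $(\mathcal F_k)_{k\ge-1}$ contains the attacker's observations and an unlimited supply of private randomness.

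**Assumption 2.** The estimate $\xi_k=\mathbb E[x_k\mid\mathcal F_{k-1}]$ has constant error covariance $P_a$ and obeys $\xi_{k+1}=A\xi_k+B_a\alpha_k$. Here $\alpha_k\sim\mathcal N(0,I)$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$.

This describes a steady-state Kalman filter run on linear Gaussian measurements of the state, for example on $y_k$ together with the attacker's own sensors.

**Theorem 3.** Under Assumptions 1 and 2, for every $\epsilon\ge0$, the largest degradation ratio of an $\epsilon$-stealthy attack is $(\operatorname{tr}P_a+J_a)/\operatorname{tr}P$, where
$$\begin{aligned}
J_a=\max_{M,V,\Pi\succeq0}\quad&\operatorname{tr}(M_{11}+\Pi)\\
\text{s.t.}\quad&M_{11}=[A,\,-B]M[A,\,-B]^\top+[I,\,-B]V[I,\,-B]^\top,\\
&\Pi+V_{11}=A\Pi A^\top+B_aB_a^\top,\\
&\operatorname{tr}(M_{22}+V_{22})-m-\log\det V_{22}\le2\epsilon .
\end{aligned} \tag{15}$$
Here $\Pi$ is $n\times n$, and $M$ and $V$ have diagonal blocks of sizes $n$ and $m$. The maximum is attained by a linear system of order at most $2n$, driven by $\alpha_k$ and private Gaussian noise.

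The proof is in Appendix C. It follows the covariance method used for Gaussian feedback capacity by Sabag et al. (2023).

## 5. SIMULATION

Take $C=1$, $Q=0.2$ and $R=0.5$ before normalization. The case $A=0.4$ is the example of Liu et al. (2020), and $A=0.95$ is a slower plant. The table gives rounded values of $\eta$, evaluated from formulas and not by Monte Carlo averaging. The last column uses Corollary 1.

| $A$ | $\epsilon$ | Best $u_k=Sz_k$ | Best pair $(T,S)$ | All causal attacks |
|---|---|---|---|---|
| 0.4 | 0.1 | 1.321 | 1.338 | 1.340 |
| 0.4 | 1 | 1.576 | 1.686 | 1.691 |
| 0.95 | 0.1 | 23.4 | 30.6 | 61.6 |
| 0.95 | 1 | 41.2 | 152 | 354 |

For the fast plant, the earlier strategy is nearly optimal. For the slow plant, it understates the worst-case error by a factor of about two or more.

## 6. CONCLUSION

For stable linear Gaussian systems of any dimension, the worst causal attack on the innovations under a divergence rate constraint is the linear feedback (7). The likelihood ratio test against this one attack enforces the same error level against all others, and this level cannot be lowered. With linear Gaussian side information, the exact value is given by (15). We have not identified a minimax detector for that setting, and non-Gaussian plants are not covered.

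## APPENDIX

### A. Proof of Lemma 5

*Regularity.* Regard (5) as an equation in $X$ with parameter $\mu=1/\lambda$. Its derivative in $X$ at a stabilizing solution is $Y\mapsto Y-(A+BF)^\top Y(A+BF)$, which is invertible. This also holds at $\mu=0$, where $X=O$ and $F=0$.

By the implicit function theorem and uniqueness in Lemma 1, $X$ is analytic in $\mu\in[0,\gamma^{-2})$. Hence $d$ is analytic. As $\lambda\to\infty$, we have $\Theta\to I$, $F\to0$ and $d(\lambda)\to0$.

*The limit $\lambda\downarrow\gamma^2$.* Let $W(\omega)=\Theta^{1/2}(I-FG(\omega))$. Put $e=G(\omega)a$ in (6). Then $Ae+Ba$ is a unimodular multiple of $e$, so
$$W^*W=I-\lambda^{-1}G^*G .$$
Under $\mathcal A_\lambda$, the stable transfer function from $z$ to $z-u$ is $W^{-1}H$. Since $H^2\succeq4I$,
$$\lim_k\mathbb E|z_k-u_k|^2\ge\frac4{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}(W^*W)^{-1}d\omega\ge\frac2\pi\int_{-\pi}^{\pi}\frac{d\omega}{1-\|G(\omega)\|^2/\lambda}.$$
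The function $\|G(\omega)\|^2$ is Lipschitz and attains $\gamma^2$. By monotone convergence, the last integral tends to infinity as $\lambda\downarrow\gamma^2$. So does the stationary power of $u$, and (4) gives $d(\lambda)\to\infty$.

*Monotonicity.* Apply (12) with parameter $\lambda$ to $\mathcal A_{\lambda'}$, and subtract (13):
$$\operatorname{tr}\Xi(\lambda')-\operatorname{tr}\Xi(\lambda)\le2\lambda\big(d(\lambda')-d(\lambda)\big).$$
Exchange $\lambda$ and $\lambda'$ and add, to get $(\lambda-\lambda')(d(\lambda')-d(\lambda))\ge0$. Thus $d$ is nonincreasing. Being analytic and nonconstant, it is strictly decreasing. ∎

### B. Proof of Theorem 2

*Step 1: two cross terms.* For every predictable sequence $h_k$ and every $\theta>0$, successive conditioning gives
$$\mathbb E\exp\Big(\theta\sum z_k^\top h_k-\frac{\theta^2}2\sum|h_k|^2\Big)=1. \tag{16}$$
No moment assumption is needed. By Markov's inequality, the exponent exceeds $\theta\sqrt N$ with probability at most $e^{-\theta\sqrt N}$. Take $h=g$. By the Borel–Cantelli lemma, almost surely for all large $N$,
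$$2\sum z_k^\top g_k\le\theta\sum|g_k|^2+2\sqrt N. \tag{17}$$

Next, stack $\tilde x_k$, $z_k$ and $e_k$ for $k<N$ into vectors $\tilde{\mathbf x}$, $\mathbf z$ and $\mathbf e$. Gaussian regression gives $\tilde{\mathbf x}=\mathcal K\mathbf z+\boldsymbol\rho$, where $\boldsymbol\rho$ is independent of $\mathbf z$ and the private randomness. The block $\mathcal K_{kl}=\mathbb E\tilde x_kz_l^\top$ vanishes for $l<k$. Hence $h=\mathcal K^\top\mathbf e$ is predictable. Integrating out $\boldsymbol\rho$ and then using (16), we get
$$\mathbb E\exp\Big(\theta\,\mathbf e^\top\tilde{\mathbf x}-\frac{\theta^2}2\,\mathbf e^\top\operatorname{Cov}(\tilde{\mathbf x})\,\mathbf e\Big)=1 .$$
The stationary process $\tilde x_k$ has bounded spectral density, because $A-BC$ is stable. Thus $\operatorname{Cov}(\tilde{\mathbf x})\preceq cI$ with $c$ independent of $N$. As before, almost surely for all large $N$,
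$$2\sum\tilde x_k^\top e_k\le c\theta\sum|e_k|^2+2\sqrt N. \tag{18}$$

*Step 2: a pathwise bound.* Fix $\beta\in(0,1)$. Choose $\theta$ so small that $c\theta\le\beta$ and $2\lambda\theta\|F\|^2\le\beta$. Then $\lambda\theta|g_k|^2\le\beta(|e_k|^2+|\chi_k|^2)$. Almost surely, $Z_N=o(N)$ and $\frac1N\sum|\tilde x_k|^2\to\operatorname{tr}P$. Inserting (17) into (10) gives
$$(1-\beta)\sum|e_k|^2\le\lambda\big(2L_N+N\psi(\lambda)\big)+o(N).$$
Now use $x_k-\check x_k=\tilde x_k+e_k$, inequality (18), and $J^*(\epsilon)=\lambda(2\epsilon+\psi(\lambda))$. Almost surely,
$$\mathcal E_N\le\operatorname{tr}P+\frac{1+\beta}{1-\beta}\Big[J^*(\epsilon)+2\lambda\Big(\frac{L_N}N-\epsilon\Big)\Big]+o(1). \tag{19}$$

*Step 3: the three claims.* For (i), the false alarm bound is Markov's inequality for $e^{L_N}$ under the nominal law. The rest follows from (19) with $\beta$ small.

For (ii), $J^*$ is a minimum of affine functions, hence concave and continuous on $(0,\infty)$. Choose $\epsilon'\in(0,\epsilon)$ with $J^*(\epsilon')>J^*(\epsilon)-\kappa$. Under $\mathcal A_{\lambda_{\epsilon'}}$, the ergodic theorem gives $\mathcal E_N\to\operatorname{tr}P+J^*(\epsilon')$, and Lemma 2 gives $p_N^D\to0$.

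For (iii), fix $\tau>\epsilon$. Suppose that, under the attack, $\Pr(L_N>N\tau)\ge p>0$ for infinitely many $N$. At those $N$, raise an alarm exactly when $L_N>N\tau$ and a fair coin shows heads. At all other $N$, use the coin alone. This detector has $\frac12\le p_N^M\le1-\frac p2$ for all $N$, and $p_N^F\le e^{-N\tau}$ infinitely often. That contradicts operational $\epsilon$-stealthiness.

Hence $\Pr(L_N>N\tau)\to0$. Apply (19) with $\tau-\epsilon$ and $\beta$ small. The convergence under $\mathcal A_{\lambda_\epsilon}$ follows from the ergodic theorem. ∎

### C. Proof of Theorem 3

In this proof, $e_k=\xi_k-\check x_k$. Then $e_{k+1}=Ae_k+B_a\alpha_k-Bu_k$, and $\mathbb E|x_k-\check x_k|^2=\operatorname{tr}P_a+\mathbb E|e_k|^2$.

*Upper bound.* Fix an $\epsilon$-stealthy attack. By (4) and stability, $\sum\mathbb E(|u_k|^2+|e_k|^2)=O(N)$. Let $\hat e_k$ and $\hat u_k$ be the conditional means of $e_k$ and $u_k$ given $u_0^{k-1}$. Put
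$$\tilde e_k=e_k-\hat e_k,\quad \nu_k=u_k-\hat u_k,\quad f_k=A\tilde e_k+B_a\alpha_k,\quad \ell_k=\mathbb E[f_k\mid u_0^k].$$
Then
$$\hat e_{k+1}=A\hat e_k-B\hat u_k+\ell_k-B\nu_k,\qquad \tilde e_{k+1}=f_k-\ell_k. \tag{20}$$

Let $M_k$, $V_k$ and $\Pi_k$ be the second moment matrices of $(\hat e_k,\hat u_k)$, $(\ell_k,\nu_k)$ and $\tilde e_k$. The pair $(\ell_k,\nu_k)$ has zero conditional mean given $u_0^{k-1}$. Also, $\tilde e_{k+1}$ is orthogonal to $\ell_k$, and $\alpha_k$ is orthogonal to $\tilde e_k$. Therefore
$$(M_{k+1})_{11}=[A,\,-B]M_k[A,\,-B]^\top+[I,\,-B]V_k[I,\,-B]^\top,$$
$$\Pi_{k+1}+(V_k)_{11}=A\Pi_kA^\top+B_aB_a^\top .$$
In particular, $\Pi_k$ is bounded. The conditional differential entropy of $u_k$ given $u_0^{k-1}$ is at most $\frac12\log\det(2\pi e(V_k)_{22})$, so
$$2D_N\ge\sum\big[\operatorname{tr}(M_k+V_k)_{22}-m-\log\det(V_k)_{22}\big].$$

Average over $k<N$. Pass to a subsequence that realizes the limit superior of the error and along which the averaged matrices converge. The limit $(M,V,\Pi)$ satisfies the second constraint of (15). It satisfies the third by convexity and lower semicontinuity of $-\log\det$.

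Since the boundary term $(M_N)_{11}/N$ is positive semidefinite, the first constraint holds with $\preceq$ in place of equality. Let $Y\succeq0$ be its slack. Adding $\sum_{j\ge0}A^jY(A^j)^\top$ to $M_{11}$ restores equality, preserves the other constraints, and does not decrease the objective. Hence $\limsup_N\frac1N\sum\mathbb E|e_k|^2\le J_a$.

*Existence of a maximizer.* The preceding argument, applied to i.i.d. standard Gaussian $u_k$, shows that (15) is feasible. The feasible set is closed. The third constraint bounds $M_{22}$ and $V_{22}$, and the second bounds $\Pi$ and $V_{11}$. The first then bounds $M_{11}$, because $A$ is a strict contraction in the norm $|\cdot|_O$. So a maximizer $(M,V,\Pi)$ exists.

*Attainment.* The attacker keeps two internal states, again denoted $\hat e_k$ and $\tilde e_k$. They start from independent private draws with laws $\mathcal N(0,M_{11})$ and $\mathcal N(0,\Pi)$. Let $(\ell,\nu)\sim\mathcal N(0,V)$ and $e'\sim\mathcal N(0,\Pi)$ be independent reference vectors. At time $k$, using fresh randomness, the attacker proceeds as follows.

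1. Compute $f_k=A\tilde e_k+B_a\alpha_k$.
2. Draw $(\ell_k,\nu_k)$ from the law of $(\ell,\nu)$ given $\ell+e'=f_k$.
3. Draw $\hat u_k$ from the law of the second block of $\mathcal N(0,M)$ given that the first equals $\hat e_k$.
4. Send $u_k=\hat u_k+\nu_k$ and update the states by (20).

Each draw is a linear function plus independent Gaussian noise.

Let $\mathcal H_k$ be generated by $\hat e_0$ and by $(\ell_j,\nu_j,\hat u_j)$ for $j<k$. We claim that $\hat e_k\sim\mathcal N(0,M_{11})$, and that $\tilde e_k\sim\mathcal N(0,\Pi)$ is independent of $\mathcal H_k$. Suppose this holds at time $k$. By the second constraint, $f_k$ has the law of $\ell+e'$. Thus $(\ell_k,\nu_k,\tilde e_{k+1})$ has the law of $(\ell,\nu,e')$ and is independent of $(\mathcal H_k,\hat u_k)$. With the first constraint, this gives the claim at time $k+1$.

It follows that $\mathbb E|u_k|^2=\operatorname{tr}(M_{22}+V_{22})$. Conditioning further on $(\mathcal H_k,\hat u_k)$ shows that the entropy of $u_k$ given $u_0^{k-1}$ is at least that of $\nu_k$. The third constraint then gives $D_N\le N\epsilon$ for all $N$.

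Finally, $\hat e_k+\tilde e_k$ has covariance $M_{11}+\Pi$ and obeys the same recursion as $e_k$. Their difference decays geometrically in mean square, so $\mathbb E|e_k|^2\to J_a$. ∎

## REFERENCES

Bai, C.-Z. and Gupta, V. (2014). On Kalman filtering in the presence of a compromised sensor: Fundamental performance bounds. *American Control Conference*.

Bai, C.-Z., Gupta, V., and Pasqualetti, F. (2017a). On Kalman filtering with compromised sensors: Attack stealthiness and performance bounds. *IEEE Trans. Automatic Control*, 62(12), 6641–6648.

Bai, C.-Z., Pasqualetti, F., and Gupta, V. (2017b). Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica*, 82, 251–260.

Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*. Wiley, 2nd edition.

de Souza, C.E. and Xie, L. (1992). On the discrete-time bounded real lemma with application in the characterization of static state feedback $H_\infty$ controllers. *Systems & Control Letters*, 18, 61–71.

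Fang, S. and Zhu, Q. (2020). Fundamental stealthiness-distortion tradeoffs in dynamical systems under injection attacks: A power spectral analysis. arXiv:2012.02009.

Guo, Z., Shi, D., Johansson, K.H., and Shi, L. (2017). Optimal linear cyber-attack on remote state estimation. *IEEE Trans. Control of Network Systems*, 4(1), 4–13.

Guo, Z., Shi, D., Johansson, K.H., and Shi, L. (2018). Worst-case stealthy innovation-based linear attack on remote state estimation. *Automatica*, 89, 117–124.

Guo, Z., Shi, D., Johansson, K.H., and Shi, L. (2019). Worst-case innovation-based integrity attacks with side information on remote state estimation. *IEEE Trans. Control of Network Systems*, 6(1), 48–59.

Kung, E., Dey, S., and Shi, L. (2017). The performance and limitations of $\epsilon$-stealthy attacks on higher order systems. *IEEE Trans. Automatic Control*, 62(2), 941–947.

Liu, H., Ni, Y., Xie, L., and Johansson, K.H. (2020). An optimal linear attack strategy on remote state estimation. *IFAC World Congress*. arXiv:2006.04657.

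Liu, H., Ni, Y., Xie, L., and Johansson, K.H. (2022). How vulnerable is innovation-based remote state estimation: Fundamental limits under linear attacks. *Automatica*, 136.

Petersen, I.R., James, M.R., and Dupuis, P. (2000). Minimax optimal control of stochastic uncertain systems with relative entropy constraints. *IEEE Trans. Automatic Control*, 45(3), 398–412.

Sabag, O., Kostina, V., and Hassibi, B. (2023). Feedback capacity of MIMO Gaussian channels. *IEEE Trans. Information Theory*, 69(10).

Shang, J., Yu, H., and Chen, T. (2022). Worst-case stealthy innovation-based linear attacks on remote state estimation under Kullback–Leibler divergence. *IEEE Trans. Automatic Control*, 67(11), 6082–6089.

Vladimirov, I.G., Kurdjukov, A.P., and Semyonov, A.V. (1996). On computing the anisotropic norm of linear discrete-time-invariant systems. *IFAC World Congress*.

Zhou, H. and Hu, R. (2026). Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach. arXiv:2605.05545.

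Zhou, J., Shang, J., and Chen, T. (2023). Optimal deception attacks against remote state estimation: An information-based approach. *IEEE Trans. Automatic Control*, 68(7).
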